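# Adaptive Regret at the Price of Ordinary Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hazan and Seshadhri showed that regret $R(T)$ can be converted into adaptive regret $R(T)+O(\frac1\alpha\log T)$ for $\alpha$-exp-concave losses, and $R(T)+O(M\sqrt{T\log T})$ for convex losses bounded by $M$. We remove the assumptions on the losses together with the additive terms. For every domain and every family of losses, regret $R(T)$ implies adaptive regret $O(R(T)\log\log T)$, and the factor $\log\log T$ is optimal. For all rates of the form $cT^\beta(1+\ln T)^k$ the factor is an absolute constant.

The general reduction uses a separation oracle for the family of losses. For bounded convex losses and polynomial rates we also give a reduction that needs no oracle and runs only $O(\log\log T)$ copies of the given algorithm.

## 1 Introduction

An online algorithm has low regret if its total loss is close to that of the best fixed decision. This says little about a stretch of time in which the environment has changed. Hazan and Seshadhri [HS07] therefore introduced *adaptive regret*, the largest regret on any interval, and reduced its minimization to that of ordinary regret. Their reduction, Follow-the-Leading-History (FLH), starts copies of a given algorithm at different times and averages them with multiplicative weights.

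The cost of this averaging depends on the curvature of the losses, and it can far exceed the regret of the given algorithm. For example, suppose a player picks a point $x$ in the unit ball and gains $\langle g,x\rangle$, where $\|g\|\le1$ and the first coordinate of $g$ is at least $1/2$. Following the leader gives regret $O(\log T)$. The losses are linear, however, so FLH guarantees only $O(\sqrt{T\log T})$ adaptive regret.

In this paper we determine how much larger than regret the adaptive regret of a problem can be. The worst possible ratio is $\Theta(\log\log T)$. For logarithmic and polynomial rates the ratio is bounded by an absolute constant.

### 1.1 Our Results

A *problem* consists of a set $K$ and a known family $\mathcal F$ of functions $K\to\mathbb R$. In round $t$ the player picks $x_t\in K$, and then sees $f_t\in\mathcal F$ and pays $f_t(x_t)$.

**Definition 1** ([HS07])**.** *For an interval $I$, let $\mathrm{OPT}(I)=\inf_{x\in K}\sum_{t\in I}f_t(x)$. The regret on $I$ is $\sum_{t\in I}f_t(x_t)-\mathrm{OPT}(I)$. Its maximum over all intervals $I\subseteq[T]$ is denoted $\text{Adaptive-Regret}_T$.*

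We are given algorithms $\mathcal A_n$, where $\mathcal A_n$ has regret at most $R(n)>0$ on every sequence in $\mathcal F^n$ and takes time $V$ per round. Algorithms are deterministic. Expected regret against an oblivious adversary is covered by letting $K$ be a set of distributions. We write $\log$ for $\log_2$ and assume $T\ge4$. All constants in the $O$-notation are absolute.

Call $R:[1,\infty)\to(0,\infty)$ *regular* if it is nondecreasing and $\ln R(n)$ is a concave function of $\ln n$. Every rate $cn^\beta(1+\ln n)^k$ with $\beta,k\ge0$ is regular, and so is a minimum of such rates.

**Theorem 2.** *Let $(K,\mathcal F)$ be any problem.*

1. *For every $N\ge T$, the algorithm $\mathcal A_N$ can be converted into an algorithm with*
$$\text{Adaptive-Regret}_T=O\left(R(N)\Big(1+\log\frac{\log N}{\log(2N/T)}\Big)\right).$$
*In particular, both $O(R(T)\log\log T)$ and $O(R(T^2))$ are attainable.*
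2. *If $\mathcal A_n$ is given for every $n$ and $R$ is regular, there is an algorithm with $\text{Adaptive-Regret}_T=O(R(T))$.*

*Each round takes time $O(VT)$ and at most $T$ calls to a separation oracle for $\mathcal F$.*

The oracle receives a point $x$ and a formula $z(f)$ of size $O(T)$ in the values of $f$ at given points. It returns some $f\in\mathcal F$ with $f(x)>z(f)$, if one exists. For finite $\mathcal F$ it is an enumeration. For general $\mathcal F$ it may be expensive, but this does not affect the theorem as a statement about attainable regret.

Theorem 2 assumes no convexity, curvature or boundedness, and its bounds involve neither $\alpha$ nor $M$. Adaptive regret is at least regret, so part 2 is optimal up to a constant whenever $R$ is. Part 1 is optimal as well.

**Theorem 3.**

1. *Let $N\ge T$ and suppose $L=\big\lfloor\log\frac{\log(T/2)}{\log(2N/T)}\big\rfloor\ge1$. There is a problem with two $\frac13$-exp-concave losses on a box for which regret $7$ is attainable over $N$ rounds, while every algorithm has worst-case $\text{Adaptive-Regret}_T\ge2L/3$.*
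2. *For all large $T$ there is a problem with $1$-exp-concave losses on a box, taking values in $[0,2]$, for which regret $10$ is attainable over $T$ rounds, while every algorithm has worst-case $\text{Adaptive-Regret}_T=\Omega\big(\frac{\log\log T}{\log\log\log T}\big)$.*

The first part matches Theorem 2 for all $64\le T\le N\le T^{5/4}$. The second shows that boundedness cannot replace regularity. For bounded losses we leave a gap of $\log\log\log T$.

For polynomial rates and bounded convex losses, the oracle can be dropped and the running time reduced.

**Theorem 4.** *Suppose $K$ is convex, the losses are convex with values in $[0,M]$, and $R(n)=cn^\beta$ with $0<\beta\le1$. There is an algorithm with running time $O(\beta^{-1}V\log\log T)$ per round and*
$$\text{Adaptive-Regret}_T=O\big(\beta^{-2}R(T)+\beta^{-1}M\log\log T\big).$$
*It only runs copies of the $\mathcal A_n$, averages their points and evaluates $f_t$.*

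Our bounds multiply $R(T)$ by constants that we have not optimized, whereas FLH has leading constant one. Like the bounds of [HS07], they do not shrink with the length of the interval.

### 1.2 Techniques

The main observation is that a regret bound already supplies the curvature that multiplicative weights needs. We run $\mathcal A_N$ on random sequences and apply a testing argument. It follows that, over $n$ rounds, the problem behaves as if it were mixable with learning rate of order $\ln(1+N/n)/R(N)$. The learning rate thus improves on shorter time scales.

On a scale of $n$ rounds we can therefore choose among about $N/n$ starting times at cost $O(R(N))$. This locates the start of an interval to within about $n^2/N$ rounds, and we recurse on that scale. The ratio $N/n$ is squared at each step, so $O(\log\log T)$ levels suffice.

One difficulty remains. An inner level may have lost nearly all its weight just before the interval of interest begins. We show that in this case the algorithm has accumulated enough negative regret to restart at no cost.

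### 1.3 Relation to previous work

The reductions that followed [HS07] also pay an aggregation cost set by the type of loss. For exp-concave and mixable losses it is logarithmic, with tradeoffs against running time [GLL12, AKCV16]. For bounded convex losses it is of order $M\sqrt{|I|\log T}$ on an interval $I$ [JOWW17], improving on [DGS15]. Lu and Hazan [LH22] use $O(\epsilon^{-1}\log\log T)$ experts and obtain regret of order $|I|^{(1+\epsilon)/2}\sqrt{\log T}$. See [WZZ26] for a recent account. None of these results bounds adaptive regret in terms of regret alone.

The virtual points of Section 3 are a version of Vovk's generalized predictions [Vov01]. Mixability is known to characterize constant regret against *arbitrary* experts [Vov98], and to amount to a comparison of the Bayes risk with entropy [ERW12, MW18]. Abernethy et al. [AABR09] relate minimax regret to Jensen gaps of the Bayes risk, and [EGM+15] relates mixability to statistical fast rates. What we add is a quantitative, scale-dependent bound on mixability from a single regret guarantee against *fixed* points. Its proof uses Le Cam's two-point method [LeC73] and an argument of Ng and Nikodem [NN93].

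Our weight update comes from FLH and Fixed Share [HW98]. Recursion over time scales appears in [PHMH24], and restart tests appear, for stochastic problems, in [WL21].

Theorem 2 relies on the comparator ranging over all of $K$, as it does in [HS07]. It fails for restricted comparators: two experts under logarithmic loss admit constant regret but force adaptive regret of order $\log T$ [AKCV16].

## 2 Applications

**Linear losses on a curved set.** Let $K$ be the unit ball, with losses $-\langle g,x\rangle$, where $\|g\|\le1$ and the first coordinate of $g$ is at least $\gamma>0$. Following the leader has regret $O(\gamma^{-1}(1+\ln n))$ [HLGS16]. These losses are not exp-concave for any $\alpha>0$. Theorem 2 gives adaptive regret $O(\gamma^{-1}\log T)$ in every dimension.

**Finitely many outcomes.** Consider any decision problem with $k$ outcomes, such as forecasting under an arbitrary scoring rule. Here $|\mathcal F|=k$. All oracle calls in a round use the same formula, which can be tabulated once. Theorem 2 then applies with running time $O((V+k)T)$ per round, counting a loss evaluation as one step. For fixed $k$ this is the running time of FLH.

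**Online routing.** Take an acyclic graph with edge weights in $[0,1]$ and $\Pi\ge2$ source-sink paths of at most $h$ edges each. Multiplicative weights over paths has regret $h\sqrt{n\ln\Pi}$, and its mean flow is computable in linear time [TW03]. Theorem 4 gives expected regret $O(h\sqrt{T\ln\Pi})$ on every interval, with $O(\log\log T)$ passes over the graph per round. The bound has no factor logarithmic in $T$.

## 3 The first step: low regret allows mixing

All distributions on $\mathcal F$ have finite support, and $H$ denotes Shannon entropy in nats. The *Bayes risk* is
$$\Phi(p)=\inf_{x\in K}\mathbb E_{f\sim p}f(x).$$
A regret bound applied to a constant sequence shows that each $f\in\mathcal F$ is bounded below. Hence $\Phi$ is bounded on the distributions supported in any fixed finite set.

**Definition 5.** *A virtual point is a function $z:\mathcal F\to\mathbb R$ with $\mathbb E_{f\sim p}\,z(f)\ge\Phi(p)$ for all $p$. A virtual algorithm plays virtual points $z_t$ and pays $z_t(f_t)$. Its regret is measured against $\mathrm{OPT}$ as before.*

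Every $x\in K$ gives the virtual point $f\mapsto f(x)$. We show that virtual points can be mixed, and then that they can be rounded to points of $K$.

### 3.1 Mixing virtual points

Fix positive integers $n$ and $N$, and set
$$m=\frac{576\,R(N)}{\ln(1+N/n)}.\tag{1}$$

**Lemma 6.** *Let $z_1,\dots,z_k$ be virtual points, and let $w$ be a probability vector with positive entries. Put $z(f)=-m\ln\sum_iw_ie^{-z_i(f)/m}$. Then $z+\delta$ is a virtual point for every $\delta\ge\frac m{2n}\lceil\log k\rceil$.*

The regret bound enters through the following claim, proved in Appendix A.

**Claim 7.** *For distributions $p\ne q$, let $\Delta=\sum_f\frac{(p(f)-q(f))^2}{p(f)+q(f)}$, summed over the union of their supports. Then*
$$\Phi\Big(\frac{p+q}2\Big)-\frac{\Phi(p)+\Phi(q)}2\le\frac{144\,R(N)\,\Delta}{\ln(1+N\Delta)}.$$

From it we deduce that $\Psi=\Phi-mH$ is nearly convex.

**Claim 8.** *For all distributions $p_1,\dots,p_k$ and every probability vector $v$,*
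$$\Psi\Big(\sum_iv_ip_i\Big)\le\sum_iv_i\Psi(p_i)+\frac m{2n}\lceil\log k\rceil.$$

*Proof.* We begin with the midpoint $\bar p$ of two distributions $p\ne q$. The function $\Delta/\ln(1+N\Delta)$ is increasing in $\Delta$. Treating $\Delta\ge1/n$ and $\Delta<1/n$ separately, we see that the bound of Claim 7 is at most $\frac m4(\Delta+\frac1n)$.

Write $p=\bar p(1+h)$ and $q=\bar p(1-h)$. Since $(1+h)\ln(1+h)+(1-h)\ln(1-h)\ge h^2$ on $[-1,1]$,
$$H(\bar p)-\frac{H(p)+H(q)}2\ge\frac12\mathbb E_{\bar p}h^2=\frac\Delta4.$$
Hence $\Psi(\bar p)\le\frac12(\Psi(p)+\Psi(q))+\frac m{4n}$ for all $p,q$.

Next let $e(s)=\Psi((1-s)p+sq)-(1-s)\Psi(p)-s\Psi(q)$, and let $S=\sup_{[0,1]}e$, which is finite. For $s\le1/2$ the midpoint inequality gives
$$e(s)\le\frac{e(0)+e(2s)}2+\frac m{4n}\le\frac S2+\frac m{4n}.$$
The case $s\ge1/2$ is symmetric. So $S\le\frac m{2n}$, which is the claim for $k=2$. For larger $k$, split the indices into two groups of size at most $\lceil k/2\rceil$ and use induction. □

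*Proof.* (Lemma 6) Fix $p$. Draw $f\sim p$, and then draw an index $i$ with probability $q_i(f)=w_ie^{(z(f)-z_i(f))/m}$. Let $v$ be the distribution of $i$, and let $p_i$ be the distribution of $f$ given $i$. Thus $p=\sum_iv_ip_i$. For each pair $(f,i)$ that can be drawn,
$$z(f)=z_i(f)+m\ln\frac{q_i(f)}{w_i}=z_i(f)+m\ln\frac{p_i(f)}{p(f)}+m\ln\frac{v_i}{w_i}.$$
Take expectations. The last term becomes a relative entropy, which is nonnegative. By Definition 5 and Claim 8,
$$\mathbb E_p\,z\ge\sum_iv_i\big(\Phi(p_i)-mH(p_i)\big)+mH(p)\ge\Phi(p)-\frac m{2n}\lceil\log k\rceil.\qquad\square$$

### 3.2 Returning to real points

**Lemma 9.** *For every virtual point $z$ there is an $x\in K$ with $f(x)\le z(f)+R(T)/T$ for all $f\in\mathcal F$. It can be found with $T$ steps of $\mathcal A_T$ and $T$ oracle calls.*

*Proof.* Simulate $\mathcal A_T$. When it plays $u_t$, ask the oracle for $g_t\in\mathcal F$ with $g_t(u_t)>z(g_t)+R(T)/T$. If there is none, return $u_t$. Otherwise feed $g_t$ to the simulation.

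Suppose this goes on for all $T$ steps, and let $p$ be the empirical distribution of $g_1,\dots,g_T$. Then
$$\sum_tg_t(u_t)>T\,\mathbb E_p\,z+R(T)\ge T\Phi(p)+R(T).$$
Since $T\Phi(p)$ is the optimum in hindsight, this contradicts the regret bound. □

We also need to know that a regret bound holds before the horizon is reached.

**Claim 10.** *For $t\le n$, the regret of $\mathcal A_n$ on $[1,t]$ is at most $R(n)$.*

*Proof.* Let $p$ be the empirical distribution of $f_1,\dots,f_t$, so that $\mathrm{OPT}([1,t])=t\Phi(p)$. Draw the remaining functions independently from $p$. The expected loss on them is at least $(n-t)\Phi(p)$, and $\mathbb E\,\mathrm{OPT}([1,n])\le n\Phi(p)$. So the expected regret on $[1,n]$ is at least the regret on $[1,t]$. □

## 4 Nesting via restarts

Call an algorithm, real or virtual, *$(n,P,Q)$-good* if over $n$ rounds its regret is always at most $P$ on initial intervals and at most $Q$ on all intervals. Here $P,Q>0$.

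We repeatedly use the fact that regret is subadditive. For adjacent intervals, $\mathrm{OPT}(I\cup J)\ge\mathrm{OPT}(I)+\mathrm{OPT}(J)$, so the regret on $I\cup J$ is at most the sum of the regrets on $I$ and $J$.

Let $\mathcal B$ be an $(n',P',Q')$-good virtual algorithm and let $n>n'$. With $m$ as in (1), put
$$b=\lceil n/n'\rceil,\qquad\delta=\frac mn\ln(2b),\qquad P=R(n)+2m\ln(2b).$$
Algorithm 1 runs for $n$ rounds. It divides time into *epochs*, and each epoch into at most $b$ *blocks* of $n'$ rounds. The last block of an epoch may be shorter. We write $e_i$ for the $i$th unit vector.

**Algorithm 1** Nested FLH

1. At the start of the $j$th block of an epoch, restart $\mathcal B$ as expert $0$, and start a new copy of $\mathcal A_n$ as expert $j$. Set $w\leftarrow(1-\frac1j)w+\frac1{2j}(e_0+e_j)$.
2. In round $t$, let $z_t^{(0)},\dots,z_t^{(j)}$ be the experts' virtual points. Play
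$$z_t=\delta-m\ln\sum_{i=0}^jw_ie^{-z_t^{(i)}/m}.$$
3. On receiving $f_t$, let $\ell_t=z_t(f_t)$ and $\ell_t^{(i)}=z_t^{(i)}(f_t)$. Multiply each $w_i$ by $e^{-\ell_t^{(i)}/m}$ and normalize.
4. Restart step: if the sum of $\ell^{(0)}_\tau-\ell_\tau$ over the rounds $\tau\le t$ of the current block is at least $P+P'$, discard all experts and begin a new epoch.

**Lemma 11.** *Algorithm 1 is a virtual algorithm, and it is $(n,\,P,\,Q'+P'+4P)$-good.*

Call an epoch *complete* if it was ended by the restart step. We first bound the regret inside an epoch.

**Claim 12.** *Let $r$ be the first round of a block, and let $s\ge r$ lie in the same epoch.*

1. *The regret on $[r,s]$ is at most $P$.*
2. *If $s$ lies in the same block as $r$, then $\sum_{t=r}^s(\ell_t-\ell_t^{(0)})\le P$.*
3. *The regret on a complete epoch is at most $0$.*

*Proof.* If step 3 changes $w_i$ to $w_i'$, then
$$\ell_t-\ell_t^{(i)}=\delta+m\ln(w_i'/w_i).\tag{2}$$
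Let $r$ be in block $j$ and $s$ in block $j'$. Expert $j$ starts with weight $\frac1{2j}$. The later executions of step 1 multiply its weight by $\prod_{h=j+1}^{j'}(1-\frac1h)=j/j'$. Weights never exceed $1$, so summing (2) gives
$$\sum_{t=r}^s(\ell_t-\ell_t^{(j)})\le n\delta+m\ln(2j')\le2m\ln(2b).$$
By Claim 10, expert $j$ has regret at most $R(n)$ on $[r,s]$. This proves part 1. Part 2 follows from (2) in the same way, since expert $0$ begins each block with weight at least $\frac1{2b}$.

On the last block of a complete epoch, expert $0$ has regret at most $P'$, and the algorithm pays at least $P+P'$ less than expert $0$. Its regret on that block is therefore at most $-P$. By part 1, the earlier blocks together contribute at most $P$. □

*Proof.* (Lemma 11) There are at most $b+1$ experts, and $\frac12\lceil\log(b+1)\rceil\le\frac12\log(2b)\le\ln(2b)$. So $z_t$ is a virtual point by Lemma 6.

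An interval that begins at the start of an epoch consists of complete epochs followed by an initial part of one more. By Claim 12 its regret is at most $P$. This covers initial intervals.

Now take any interval $[r,s]$. Let $r_0$ be the first round of the block containing $r$, and let $[r,s']$ be the part of $[r,s]$ in that block. Either $r=r_0$, or the restart step did not fire in round $r-1$. Together with part 2 of Claim 12, this gives
$$\sum_{t=r}^{s'}(\ell_t-\ell_t^{(0)})=\sum_{t=r_0}^{s'}(\ell_t-\ell_t^{(0)})+\sum_{t=r_0}^{r-1}(\ell_t^{(0)}-\ell_t)\le P+(P+P').$$
Hence the regret on $[r,s']$ is at most $Q'+P'+2P$. The rest of $[r,s]$ in the same epoch contributes at most $P$, and so does the part in later epochs. □

It remains to choose the time scales.

*Proof.* (Theorem 2) Let $1=n_0<n_1<\dots<n_L=T$, and let $b_j=\lceil n_j/n_{j-1}\rceil$. The algorithm $\mathcal A_1$ is $(1,R(1),R(1))$-good. Apply Lemma 11 for $j=1,\dots,L$, using some $N_j$ in (1) at level $j$. In each round, convert the top-level virtual point to a real one by Lemma 9. This adds at most $R(T)$ on any interval. We obtain
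$$\text{Adaptive-Regret}_T\le R(T)+2R(1)+5\sum_{j=1}^LP_j,\qquad P_j=R(n_j)+1152\,R(N_j)\frac{\ln(2b_j)}{\ln(1+N_j/n_j)}.\tag{3}$$
In both parts we choose the scales from the top down. Given a scale $n\ge2$, we specify the next scale $n'$.

*Part 1.* By Claim 10, we may use $\mathcal A_N$ for every horizon up to $N$, with regret bound $R(N)$. Take all $N_j=N$. Given $n$, put $c=N/n\ge1$ and $n'=\lceil n/(4c)\rceil$. Then $2b\le10c\le(1+c)^4$, so every $P_j\le4609\,R(N)$.

If $n'\ge2$, then $n'\le n/(2c)$, that is, $2N/n'\ge(2N/n)^2$. Therefore
$$(2N/T)^{2^{L-1}}\le2N/n_1\le N.$$
This gives $L\le1+\log\frac{\log N}{\log(2N/T)}$, and (3) yields the bound.

*Part 2.* We may assume that $T$ is a power of two. Otherwise we run the algorithm for the largest power of two below $T$ twice in succession, which at most doubles the bound.

Given $n$, let $n'$ be the largest power of two below $n$ with $R(n')\le R(n)/2$. If there is none, let $n'=1$. Put $c=n/(2n')$ and use $N=nc$ at this level. The choice of $n'$ gives $R(n/c)=R(2n')>R(n)/2$. By regularity,
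$$R(nc)\le\frac{R(n)^2}{R(n/c)}\le2R(n).$$
Also $2b=4c\le(1+c)^2$. So $P_j\le4609\,R(n_j)$. Since $R(n_{j-1})\le R(n_j)/2$ for $j\ge2$, the sum in (3) is $O(R(T))$.

*Running time.* In both parts $n'\le n/2$. So at most $1+\sum_jb_j\le1+\sum_jn_j=O(T)$ copies of the given algorithms are active, and the top-level virtual point is a formula of size $O(T)$. Lemma 9 adds $T$ simulated steps and $T$ oracle calls. □

## 5 The factor $\log\log T$ is necessary

We prove the first part of Theorem 3 here and the second in Appendix B. The losses in both are convex, so a randomized player can be replaced by its mean, and it suffices to treat deterministic ones.

Both proofs use the standard bound for exponential weights on an interval (see [HAK07]). Suppose each $e^{-g_t}$ is concave, and we play the mean of the distribution proportional to $e^{-\sum_{s<t}g_s}\,d\pi$ for a prior $\pi$. By Jensen's inequality and telescoping,
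$$\sum_tg_t(x_t)\le-\ln\int e^{-\sum_tg_t}\,d\pi.\tag{4}$$

The problem below has $L$ coordinates. Over the whole horizon, only one of them can be expensive to learn. A single unexpected round is expensive in all of them.

*Proof.* (Theorem 3, part 1) For $1\le i\le L+1$, put $\lambda_i=2^{i-1}\ln(2N/T)$ and $a_i=e^{\lambda_i}/T$. Then
$$a_1\ge\frac2T,\qquad a_{L+1}\le\frac12,\qquad\ln\frac{a_{i+1}}{a_i}=\lambda_i,\qquad\sum_i\frac1{\lambda_i}<3.$$
Let $K=\prod_{i=1}^L[a_i,a_{i+1}]$, with the two losses
$$f^{0}(x)=\sum_{i=1}^L\frac1{\lambda_i}\ln\frac1{1-x_i},\qquad f^{1}(x)=\sum_{i=1}^L\frac1{\lambda_i}\ln\frac1{x_i}.$$
For either loss, $e^{-f/3}$ is a product of powers of positive affine functions, with exponents summing to at most $1$. It is therefore concave.

*Regret.* Suppose $f^1$ occurs $k$ times in $N$ rounds. The best value of coordinate $i$ is $k/N$ clipped to $[a_i,a_{i+1}]$. This is an endpoint for all $i$ but at most one.

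In each coordinate, use exponential weights on the unscaled logarithmic loss. Give prior mass $1/3$ to each endpoint. Spread the rest evenly over the multiples of $1/N$ strictly inside the interval, or put it on an endpoint if there are none. There are at most $Na_{i+1}\le e^{3\lambda_i}$ such multiples. By (4), the total regret is at most $\sum_i\lambda_i^{-1}\ln3+3<7$.

*Adaptive regret.* Suppose an algorithm guarantees adaptive regret $Q$, and present $f^0$ for $T$ rounds. The regret against $(a_1,\dots,a_L)$ is at least $\sum_t\sum_i(x_{t,i}-a_i)/\lambda_i$. So in some round $t$,
$$\sum_i\frac{x_{t,i}-a_i}{\lambda_i}\le\frac QT.$$
Change the loss in that round to $f^1$, which does not affect $x_t$. The regret on the interval $\{t\}$ against $(a_2,\dots,a_{L+1})$ is
$$L-\sum_i\frac1{\lambda_i}\ln\frac{x_{t,i}}{a_i}\ge L-\sum_i\frac{x_{t,i}-a_i}{\lambda_ia_i}\ge L-\frac Q2.$$
Hence $Q\ge2L/3$. □

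## 6 Dispensing with the oracle

In this section $K$ and the losses are convex, and the losses take values in $[0,M]$. We keep the restart step and replace multiplicative weights by a fixed average.

Let $\mathcal B$ be a real $(n',P',Q')$-good algorithm, and let $n=bn'$ for an integer $b$. Put $D=R(n)+bP'$ and $\mu=R(n)/D$.

**Algorithm 2** Average and restart

1. At the start of an epoch, start a new copy of $\mathcal A_n$ (the *slow* expert) and a new copy of $\mathcal B$ that restarts every $n'$ rounds (the *fast* expert).
2. Play $(1-\mu)x_t^{\rm slow}+\mu x_t^{\rm fast}$.
3. Restart step: let $S$ and $F$ be the total losses of the slow and fast experts in this epoch. If $|S-F|\ge D$, begin a new epoch.

**Lemma 13.** *Algorithm 2 is $(n,\ 2R(n),\ Q'+3bP'+4R(n)+M)$-good.*

*Proof.* On an initial part of an epoch we have $S\le\mathrm{OPT}+R(n)$ and $F\le\mathrm{OPT}+bP'$. By convexity the algorithm pays at most $(1-\mu)S+\mu F$. Its regret there is at most $(1-\mu)R(n)+\mu bP'\le2R(n)$.

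If an epoch ends with $S-F\ge D$, the algorithm has paid at most $S-\mu D=S-R(n)$. If it ends with $F-S\ge D$, the algorithm has paid at most $F-(1-\mu)D=F-bP'$. In both cases the regret on the epoch is at most $0$. So every interval that begins at the start of an epoch has regret at most $2R(n)$.

On an interval inside an epoch, the fast expert has regret at most $Q'+bP'$. Over such an interval $S-F$ starts above $-D$ and ends below $D+M$. The algorithm's regret on it is thus at most $Q'+bP'+2D+M$. Adding $2R(n)$ for later epochs completes the proof. □

*Proof.* (Theorem 4) As before, assume that $T$ is a power of two. Use the scales $T2^{-k_i}$, where $k_0=0$ and
$$k_{i+1}=\min\{\log T,\ \lfloor(1+\beta)k_i\rfloor+1\}.$$
The scale reaches $1$ after $O(\beta^{-1}\log\log T)$ steps. Starting from $\mathcal A_1$, apply Lemma 13 once per scale. Each level runs one copy of a given algorithm, which proves the time bound.

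At the level with $n=T2^{-k_i}$ and $n'=T2^{-k_{i+1}}$, we have $P'\le2R(n')$ and $R(n)\le bR(n')$. So this level adds at most $10bR(n')+M$ to the adaptive regret. Finally,
$$bR(n')=R(T)\,2^{(1-\beta)k_{i+1}-k_i}\le2R(T)\,2^{-\beta^2k_i}.$$
Since $k_i\ge i$, these terms sum to $O(\beta^{-2}R(T))$. □

## A The Jensen gap of the Bayes risk

We prove Claim 7. For a concave function $\varphi$ on $[0,1]$, write
$$G(s,r)=\varphi(s)-\tfrac12\big(\varphi(s-r)+\varphi(s+r)\big)\ge0.$$
Let $d(s)=\min\{s,1-s\}$. For $0<\kappa\le1/4$, let $r_\kappa(s)=\min\{d(s),\sqrt{\kappa d(s)}\}$. This function equals $d(s)$ on $[0,\kappa]\cup[1-\kappa,1]$, and it is $\frac12$-Lipschitz on $[\kappa,1-\kappa]$.

We first show that a gap across the whole segment forces gaps at every smaller scale.

**Claim 14.** *If $\varphi$ is continuous, concave and piecewise linear, then $\int_0^1G(s,r_\kappa(s))\,ds\ge\frac\kappa4G(\frac12,\frac12)$.*

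*Proof.* The function $\varphi$ is an affine function plus a nonnegative combination of functions $-|s-y|$ with $0<y<1$. Both sides are linear in $\varphi$ and vanish on affine functions. So we may take $\varphi(s)=-|s-y|$, and by symmetry $y\le1/2$. Then $G(s,r)=\max\{0,r-|s-y|\}$ and $G(\frac12,\frac12)=y$.

If $y\le\kappa$, the integrand is $2s-y$ on $[y/2,y]$ and $y$ on $[y,\kappa]$. These ranges contribute $y^2/4+(\kappa-y)y\ge\kappa y/4$.

If $y>\kappa$, let $r=\sqrt{\kappa y}\le1/\sqrt8$. The range $[y,y+\frac23r]$ lies in $[\kappa,1-\kappa]$, so the integrand there is at least $r-\frac32(s-y)$. This range contributes at least $r^2/3=\kappa y/3$. □

*Proof.* (Claim 7) Let $\gamma$ denote the left side of the claim, fix $\epsilon>0$, and put $p_s=(1-s)p+sq$. Let $K'\subseteq K$ be a finite set containing:

- every point that $\mathcal A_N$ plays on sequences from the union of the supports of $p$ and $q$;
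- points attaining $\Phi(p)$ and $\Phi(q)$ to within $\epsilon$.

Define $\varphi(s)=\min_{x\in K'}\mathbb E_{p_s}f(x)$. This function satisfies the hypothesis of Claim 14. Moreover $\varphi(s)\ge\Phi(p_s)$ and $G(\frac12,\frac12)\ge\gamma-\epsilon$.

For $x\in K'$, let $\xi_s(x)=\mathbb E_{p_s}f(x)-\varphi(s)\ge0$. Run $\mathcal A_N$ on independent draws from $p_s$, and let $\rho_t(s)=\mathbb E\,\xi_s(x_t)$. The regret bound against a minimizer in $K'$ gives
$$\sum_{t=1}^N\rho_t(s)\le R(N)\quad\text{for every }s\in[0,1].\tag{5}$$

Fix $t$, and put $\kappa=\kappa_t=\frac1{4(1+(t-1)\Delta)}$. Since $\Delta\le2$, we have $\kappa\Delta\le1/2$. Fix $0<s<1$ and let $r=r_\kappa(s)$. Using $p_s\ge d(s)(p+q)$,
$$\sum_f\Big(\sqrt{p_{s+r}(f)}-\sqrt{p_{s-r}(f)}\Big)^2\le\sum_f\frac{4r^2(p(f)-q(f))^2}{2p_s(f)}\le\frac{2r^2\Delta}{d(s)}\le2\kappa\Delta.$$
Equivalently, $\sum_f\sqrt{p_{s+r}(f)\,p_{s-r}(f)}\ge1-\kappa\Delta$.

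Let $P_\pm$ be the distributions of the history $\sigma=(f_1,\dots,f_{t-1})$ under $p_{s\pm r}$. By the Cauchy–Schwarz and Bernoulli inequalities,
$$\sum_\sigma\min\{P_+(\sigma),P_-(\sigma)\}\ge\frac12\Big(\sum_\sigma\sqrt{P_+(\sigma)P_-(\sigma)}\Big)^2\ge\frac12(1-\kappa\Delta)^{2(t-1)}\ge\frac14.$$
The point $x_t$ is a function of $\sigma$. Every $x\in K'$ satisfies $\xi_{s-r}(x)+\xi_{s+r}(x)\ge2G(s,r)$, and both terms are nonnegative. Hence
$$\rho_t(s-r_\kappa(s))+\rho_t(s+r_\kappa(s))\ge\tfrac12G(s,r_\kappa(s)).\tag{6}$$

We now integrate over $s$. The map $s\mapsto s-r_\kappa(s)$ vanishes on $[0,\kappa]$ and has slope at least $1/2$ on $[\kappa,1]$. So
$$\int_0^1\rho_t(s-r_\kappa(s))\,ds\le\kappa\rho_t(0)+2\int_0^1\rho_t.$$
A symmetric bound holds for $s+r_\kappa(s)$. Combining these with (6) and Claim 14,
$$\frac{\kappa_t}8(\gamma-\epsilon)\le\frac{\rho_t(0)+\rho_t(1)}4+4\int_0^1\rho_t.$$
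Sum over $t\le N$, apply (5), and let $\epsilon\to0$. This gives
$$\frac\gamma{32}\sum_{t=0}^{N-1}\frac1{1+t\Delta}\le\frac92R(N).$$
The sum is at least $\int_0^N\frac{dt}{1+t\Delta}=\frac{\ln(1+N\Delta)}\Delta$, and the claim follows. □

## B The lower bound for bounded losses

In Section 5 one round surprises the player in all coordinates. With bounded losses, the surprises must be arranged one after another.

*Proof.* (Theorem 3, part 2) Let $L$ be the largest integer with $2e^{3L^L}\le T$. Then $L=\Theta(\log\log T/\log\log\log T)$, and we may assume that $L$ is large. For $1\le i\le L$, put
$$\lambda_i=L^i,\qquad\tau_i=\lceil Te^{-3\lambda_i}\rceil,$$
so that $2\le\tau_i\le2Te^{-3\lambda_i}$. On $K=\prod_i[e^{-\lambda_i},1]$ define
$$h_i(x)=\frac1{\lambda_i}\ln\frac1{x_i},\qquad g_i(x)=\frac1{\lambda_i}\ln\frac1{1-x_i/\tau_i},\qquad y_j=h_j+\varepsilon_j\sum_{i<j}h_i,$$
where $y_1=h_1$ and $\varepsilon_j=e^{-3\lambda_{j-1}}$ for $j\ge2$. Let $\mathcal F=\{g_1,\dots,g_L,y_1,\dots,y_L\}$. These losses take values in $[0,2]$. They are $1$-exp-concave by the argument of Section 5, because $\sum_i1/\lambda_i\le1$.

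*Regret.* Each loss is a sum of functions of single coordinates, so we treat the coordinates separately. The total loss of a fixed value $u$ in coordinate $i$ is $-\lambda_i^{-1}\ln W_i(u)$, where
$$W_i(u)=u^{k_i}(1-u/\tau_i)^{n_i},\qquad k_i=\#y_i+\sum_{j>i}\varepsilon_j\,\#y_j,\qquad n_i=\#g_i.$$
Here $\#$ counts occurrences in the sequence. Apply (4) to the losses in coordinate $i$ multiplied by $\lambda_i$. Use a prior with mass $1/3$ on each endpoint and mass $1/3$ uniform in $\ln u$.

Let $u^*$ maximize $W_i$ on $[e^{-\lambda_i},1]$. On the interval $[u^*e^{-1/(1+k_i)},u^*]$ we have $W_i\ge W_i(u^*)/e$. This interval either contains the left endpoint or lies inside the domain. In both cases it has prior mass at least $\frac1{3\lambda_i(1+k_i)}$. So coordinate $i$ contributes regret at most
$$\lambda_i^{-1}\ln\big(3e\lambda_i(1+k_i)\big).$$
If $k_i\ge2e^{3\lambda_i}$, then $k_i\ge n_i/(\tau_i-1)$, so $W_i$ is nondecreasing. The right endpoint is then optimal, and the contribution is at most $\lambda_i^{-1}\ln3$.

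Let $i$ be the least index with $k_i<2e^{3\lambda_i}$, if there is one. For $j>i$ we have $k_i\ge\varepsilon_jk_j$, and hence $k_j\le2e^{6\lambda_{j-1}}$. The total regret is therefore at most
$$\sum_j\frac{\ln(9e\lambda_j)}{\lambda_j}+3+\sum_{j\ge2}\frac{6\lambda_{j-1}}{\lambda_j}\le1+3+6=10.$$

*Adaptive regret.* Let $\theta_i=e^{-\lambda_i/2}$. The adversary runs Catch(1), defined below, where Catch($L+1$) does nothing. The player is deterministic, so the resulting sequence can be fixed in advance.

> **Catch($i$).** Repeat the following $\lfloor e^{\lambda_i}\rfloor$ times. First call Catch($i+1$). Then, for up to $\tau_i$ rounds, look at the player's point $x_t$: if $x_{t,i}\le\theta_i$, present $y_i$ and return from Catch($i$); otherwise present $g_i$.
>
> If all repetitions finish without returning, halt the whole procedure.

In total there are at most $\prod_{h\le i}e^{\lambda_h}\le e^{2\lambda_i}$ repetitions at level $i$. So the procedure lasts at most $\sum_ie^{2\lambda_i}\tau_i\le T$ rounds, and we pad the sequence arbitrarily to length $T$. Also $\#y_j\le e^{2\lambda_{j-1}}$ during the procedure, for $j\ge2$. The terms $\varepsilon_j\sum_{i<j}h_i$ are nonnegative, and they cost any fixed point at most $L\sum_{j\ge2}e^{-\lambda_{j-1}}\le1$ in total.

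Suppose first that some call Catch($i$) halts the procedure. On the rounds of this call, compare with the point $u$ given by $u_i=e^{-\lambda_i}$ and $u_j=\theta_j$ for $j\ne i$. For $j>i$, the loss $g_j$ appears only when $x_{t,j}>\theta_j$, and $y_j$ only when $x_{t,j}\le\theta_j$. Apart from the $\varepsilon_j$ terms, these rounds contribute nonnegative regret. Each of the $\lfloor e^{\lambda_i}\rfloor\tau_i$ rounds with loss $g_i$ contributes at least $(\theta_i-e^{-\lambda_i})/(\tau_i\lambda_i)$. So the regret on this call is at least
$$\frac{\lfloor e^{\lambda_i}\rfloor\,(e^{-\lambda_i/2}-e^{-\lambda_i})}{\lambda_i}-1\ge L.$$

Otherwise Catch(1) returns. The procedure then ends with $y_L$, followed by fewer than $\tau_{L-1}$ copies of $g_{L-1}$, then $y_{L-1}$, and so on down to $y_1$. On this interval the player pays at least $1/2$ for each $y_i$. The point $(1,\dots,1)$ pays nothing for the $y_i$, and at most $\sum_i2/\lambda_i\le1$ for the $g_i$. So the regret is at least $L/2-1$. □
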